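\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{Global Optimality of Linear Decentralized Control with Asymmetric Information Sharing under a Contraction Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies discrete-time LQG control by two controllers, where controller 1 (C1) receives the noisy measurements of controller 2 (C2), but not conversely. Input weights and sensor noise covariances are positive definite. Since C1 can signal through the plant, the problem is not partially nested in general. We correct the forward and backward Riccati equations of Liang, Qi, Zhang and Xie, and prove that the corrected equations are solvable on every finite horizon. We give a linear matrix inequality that is sufficient, and a path condition that is necessary, for the resulting controller to be optimal among all measurable strategies. Let $A$ be the system matrix, $Q$ the state weight and $O$ the information matrix of the sensor of C2. If $4A'QA\le\gamma O\le Q$ for some $\gamma>0$ and the terminal weight is at most $Q$, the controller is globally optimal for every horizon and all remaining data. For the steady-state average cost, under nondegeneracy assumptions, the constant $4$ can be replaced by $1$ when the data are commuting normal matrices, and it cannot be replaced by anything smaller.
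\end{abstract}

\section{Introduction}
In a networked control system, several controllers often act on one plant while the network lets only part of their measurements be exchanged. If everything is shared, the optimal LQG controller is linear and follows from two separate Riccati equations. Otherwise an input can also serve as a message, and nonlinear strategies may do better \cite{Wit}.

Linear strategies remain optimal under partially nested information \cite{HoChu}. For two players and a block triangular plant, \cite{LL,LN} derive the optimal gains from coupled estimation and control equations. Outside that class, linear optimality is known for special two-stage costs \cite{BB} and for substitutable actions \cite{AN}. Other works restrict attention to linear strategies \cite{MN,ZB}. For a scalar plant with two controllers and no sharing, \cite{PS} shows that linear strategies are within a constant factor of the optimal average cost when the dynamics are slow. Recently Lu and Li \cite{LuLi} determined exactly when linear strategies are optimal in Witsenhausen's scalar two-stage problem, and named multistage problems as a direction for further work.

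Liang, Qi, Zhang and Xie \cite{src} consider a fully coupled plant in which C2 shares its measurements with C1. Their Theorem 1 asserts that a linear controller, given by coupled forward and backward Riccati equations, is optimal without any restriction on the strategies. Solvability of these equations is left open, and convergence to a steady state is assumed. The journal version \cite{srcJ} assumes linear strategies. The assertion in \cite{src} cannot be kept as it stands: its gain need not be optimal even among linear strategies (Remark~\ref{r:src}), and for some data no linear strategy is optimal (Theorem~\ref{t4}).

In this paper we correct the equations and prove unrestricted optimality for classes of plants in which the link from the input of C1 to the sensor of C2 may be arbitrarily strong. The closest work in method is \cite{LuLi}. There, necessity comes from changing the strategy on a Gaussian tail, and sufficiency from bounding a relative entropy by the cost of a deviation. We use both ideas. What is new is a storage function, part entropy and part quadratic, which carries the bound through any number of stages without loss in the constants.

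The contributions are the following.

(i) For general matrices and any finite horizon, the corrected equations have a solution that is optimal among affine strategies. We give one sufficient and one necessary test of global optimality (Theorem~\ref{t1}).

(ii) A contraction condition on $A$, the state weights and the sensor of C2 implies global optimality, whatever the actuators, input weights, process noise and sensor of C1 are. The costs produced by a forward and backward iteration then converge to the optimum (Theorem~\ref{t2}).

(iii) For the average cost, under Assumption~\ref{a1} and with a full-rank sensor for C2, the same condition yields an optimal time-invariant controller. For commuting normal data we find the best constant in the condition (Theorems~\ref{t3} and~\ref{t4}).

\emph{Notation:} We write $X[x]=x'Xx$. For $X\ge0$, $X^{-1}[x]$ means $x'X^\dagger x$ on the range of $X$ and $+\infty$ elsewhere. Thus $(YXY')^{-1}[z]=\min\{X^{-1}[x]:Yx=z\}$. A matrix is stable if its spectral radius is less than one.

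\section{Problem Formulation and Preliminaries}
Consider the system and cost
\begin{align*}
x_{k+1}&=Ax_k+B_1u^1_k+B_2u^2_k+\omega_k,\qquad y^i_k=H_ix_k+v^i_k\quad(i=1,2),\\
J_N&=\E\Big\{\sum_{k=0}^N\big(Q[x_k]+R_1[u^1_k]+R_2[u^2_k]\big)+\Theta[x_{N+1}]\Big\}.
\end{align*}
The vectors $x_0\sim\N(\mu,\Pi_0)$, $\omega_k\sim\N(0,Q_\omega)$ and $v^i_k\sim\N(0,Q_{vi})$ are independent. Throughout, $Q,\Theta\ge0$ and $R_i,Q_{vi}>0$. Let $\F^1_k=\sigma(y^1_j,y^2_j:j\le k)$ and $\F^2_k=\sigma(y^2_j:j\le k)$. A \emph{strategy} chooses each $u^i_k$ as a square-integrable Borel function of the observations that generate $\F^i_k$.

\begin{problem}
Minimize $J_N$ over all strategies.
\end{problem}

Put $B=[B_1\ B_2]$, $H=[H_1'\ H_2']'$, $R=\mathrm{diag}(R_1,R_2)$, and stack the inputs as $u_k$. The centralized Riccati equation is
\[
\Upsilon_k=R+B'P_{k+1}B,\quad K_k=\Upsilon_k^{-1}B'P_{k+1}A,\quad P_k=Q+A'P_{k+1}A-K_k'\Upsilon_kK_k,\quad P_{N+1}=\Theta.
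\]

C1 knows both inputs, so the Kalman filter applies to it under every strategy \cite{KV}. Let $\bar x^1_k=\E[x_k|\F^1_{k-1}]$ and $\hat x^1_k=\E[x_k|\F^1_k]$. Their error covariances $\Pi_k$ and $\Sigma^1_k$ do not depend on the strategy. Define
\[
V_k=H_2\Pi_kH_2'+Q_{v2},\quad \bar G_k=\Pi_kH_2'V_k^{-1},\quad F_k=I-\bar G_kH_2,\quad W_k=\Pi_k-\bar G_kV_k\bar G_k'-\Sigma^1_k.
\]
Processing $y^2_k$ before $y^1_k$ gives
\begin{equation}\label{inn}
y^2_k=H_2\bar x^1_k+v_k,\qquad \hat x^1_k=\bar x^1_k+\bar G_kv_k+w_k,\qquad \bar x^1_{k+1}=A\hat x^1_k+Bu_k,
\end{equation}
where $v_k\sim\N(0,V_k)$, $w_k\sim\N(0,W_k)$ and $\F^1_{k-1}$ are independent. The usual completion of squares yields
\begin{equation}\label{sq}
J_N=J^c_N+\sum_{k=0}^N\E\,\Upsilon_k[u_k+K_k\hat x^1_k],
\end{equation}
where $J^c_N=P_0[\mu]+\tr P_0\Pi_0+\sum_{k=0}^N\tr(P_{k+1}Q_\omega+K_k'\Upsilon_kK_k\Sigma^1_k)$. We shall also use the nonnegative form
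\begin{equation}\label{ell}
\ell_k(e,u)=\Upsilon_k\Big[\tbinom{u}{0}+K_ke\Big]=Q[e]+R_1[u]+P_{k+1}[Ae+B_1u]-P_k[e].
\end{equation}

\section{Optimal Control Design}
The forward equations start from $Z_0=0$ and read
\begin{align}
&\Xi_k=H_2Z_kH_2'+V_k,\qquad G_k=(Z_k+\Pi_k)H_2'\Xi_k^{-1},\label{f1}\\
&E_k=I-G_kH_2,\qquad \Omega_k=(G_k-\bar G_k)V_k(G_k-\bar G_k)'+W_k,\label{f2}\\
&\Sigma_k=E_kZ_kE_k'+\Omega_k,\label{f3}\\
&Z_{k+1}=A_k\Sigma_kA_k',\qquad A_k=A-B_1\Gamma_k.\label{f4}
\end{align}
The backward equations start from $\Phi_{N+1}=\Theta$, $D_{N+1}=0$ and read
\begin{align}
&\Lambda_k=R_1+B_1'\Phi_{k+1}B_1,\quad \Gamma_k=\Lambda_k^{-1}B_1'\Phi_{k+1}A,\quad S_k=Q+A'\Phi_{k+1}A-\Gamma_k'\Lambda_k\Gamma_k,\label{b1}\\
&D_k=S_k-P_k,\qquad \Phi_k=P_k+E_k'D_kE_k.\label{b2}
\end{align}
The associated controller, with $\bar x^2_0=\mu$, is
\begin{equation}\label{ctl}
\hat x^2_k=\bar x^2_k+G_k(y^2_k-H_2\bar x^2_k),\quad
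\bar x^2_{k+1}=(A-BK_k)\hat x^2_k,\quad
u_k=-K_k\hat x^2_k-\tbinom{\Gamma_k}{0}(\hat x^1_k-\hat x^2_k).
\end{equation}
Set $J^\circ_N=J^c_N+\sum_{k=0}^N\tr D_k\Omega_k$.

Let $L_k=Z_kH_2'\Xi_k^{-1}$, $\tilde Z_k=Z_k-L_k\Xi_kL_k'$ and $\Sigma^-_k=F_k\tilde Z_kF_k'$. Direct substitution in \eqref{f1}--\eqref{f3} gives
\begin{align}
&G_k=\bar G_k+F_kL_k,\qquad E_k=F_k(I-L_kH_2),\qquad \Sigma_k=\Sigma_k^-+W_k,\label{id1}\\
&H_2E_k=Q_{v2}\Xi_k^{-1}H_2,\qquad H_2(\Sigma_k+\Sigma^1_k)H_2'=Q_{v2}-Q_{v2}\Xi_k^{-1}Q_{v2}.\label{id2}
\end{align}

Other strategies will be compared with \eqref{ctl} through the error system
\begin{equation}\label{err}
p_0=0,\quad p_{k+1}=A_ke_k+B_1\delta_k,\quad \nu_k=H_2p_k+v_k,\quad e_k+\Delta_k=E_kp_k-(G_k-\bar G_k)v_k+w_k.
\end{equation}
Here $\delta_k$ is a deviation of C1, and $\Delta_k$ is a correction to the estimate of C2. Part (a) below uses the splitting of $u^1_k$ from \cite{src}.

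\begin{lemma}\label{l1}
Let $G_0,\dots,G_N$ be arbitrary matrices, and solve \eqref{f2}, \eqref{b1} and \eqref{b2}. Then $D_k\ge0$, and the following hold.

(a) For any strategy, put $e_k=\hat x^1_k-\E[\hat x^1_k|\F^2_k]$, $\tilde u_k=u^1_k-\E[u^1_k|\F^2_k]$ and $\delta_k=\tilde u_k+\Gamma_ke_k$. Then \eqref{err} holds with $\F^2_k$-measurable $\Delta_k$, we have $\F^2_k=\F^2_{k-1}\vee\sigma(\nu_k)$, and
\begin{equation}\label{lb}
J_N\ge J_N^\circ+\sum_{k=0}^N\E\big(\Lambda_k[\delta_k]-D_k[\Delta_k]\big).
\end{equation}

(b) In \eqref{ctl}, add an $\F^1_k$-measurable $\delta_k$ to $u^1_k$ and an $\F^2_k$-measurable $\Delta_k$ to $\hat x^2_k$, both square-integrable. Then $e_k=\hat x^1_k-\hat x^2_k$ and $\nu_k=y^2_k-H_2\bar x^2_k$ obey \eqref{err}, and
\begin{equation}\label{ex}
J_N=J_N^\circ+\sum_{k=0}^N\E\big(\Lambda_k[\delta_k]+D_k[e_k]-D_k[e_k+\Delta_k]\big).
\end{equation}
In particular, the controller \eqref{ctl} has cost $J_N^\circ$.
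\end{lemma}
\begin{proof}
For $p=Ae+B_1u$ and $\delta=u+\Gamma_ke$, \eqref{b1} gives the two equivalent identities
\begin{equation}\label{bell}
Q[e]+R_1[u]+\Phi_{k+1}[p]=S_k[e]+\Lambda_k[\delta],\qquad
\ell_k(e,u)+D_{k+1}[E_{k+1}p]=D_k[e]+\Lambda_k[\delta].
\end{equation}
Taking $\delta=0$ shows by induction that $D_k\ge0$.

In (a), let $\bar x^2_k=\E[x_k|\F^2_{k-1}]$, $\hat x^2_k=\E[x_k|\F^2_k]$, $\nu_k=y^2_k-H_2\bar x^2_k$ and $\Delta_k=\hat x^2_k-\bar x^2_k-G_k\nu_k$. In (b), let $\tilde u_k=\delta_k-\Gamma_ke_k$. In both cases \eqref{err} follows from \eqref{inn}, with $p_k=\bar x^1_k-\bar x^2_k$. The $k$th term of \eqref{sq} equals $\E\ell_k(e_k,\tilde u_k)$ in (b). In (a) it is at least this large, by orthogonality. Finally, \eqref{err} and \eqref{bell} give
\begin{equation}\label{tel}
\E\ell_k(e_k,\tilde u_k)=\tr D_{k+1}\Omega_{k+1}+\E\big(\Lambda_k[\delta_k]+D_k[e_k]-D_{k+1}[e_{k+1}+\Delta_{k+1}]\big).
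\end{equation}
Sum over $k$ and use $\E D_0[e_0+\Delta_0]=\tr D_0\Omega_0$. In (a), use also $\E[e_k|\F^2_k]=0$.
\end{proof}

\begin{remark}\label{r:src}
The forward equations agree with those of \cite{src}, but there $\Phi_k=P_k+D_kE_k$. The maximum principle used in \cite{src} holds $\F^2_k$ fixed while $u^1$ varies, and so loses the factor $E_k'$. Take a scalar plant with $N=1$ and nonzero $A,B_i,H_i,\Theta,\Pi_0$. Then $D_1>0$, $0<E_1<1$ and $\E e_0^2>0$, so the two formulas give different $\Gamma_0$. By \eqref{ex}, the controller of \cite{src} is strictly improved by changing this one gain.
\end{remark}

We can now state the general result.

\begin{theorem}\label{t1}
(i) Equations \eqref{f1}--\eqref{b2} have a solution for which \eqref{ctl} is optimal among all affine strategies.

(ii) Take any solution. Suppose that there are $\theta>0$ and symmetric matrices $C_k,\bar C_k$, $0\le k\le N$, with
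\begin{equation}\label{c1}
0\le C_k\le\bar C_k,\qquad D_k\le\bar C_k,\qquad \Sigma_k^{1/2}C_k\Sigma_k^{1/2}\le\theta I,
\end{equation}
such that, for $k<N$, all $e,\delta$ and $p=A_ke+B_1\delta$,
\begin{equation}\label{c2}
\bar C_{k+1}[E_{k+1}p]+\theta\,\Xi_{k+1}^{-1}[H_2p]\le C_k[e]+\Lambda_k[\delta].
\end{equation}
Then \eqref{ctl} solves Problem 1, and the optimal cost is $J_N^\circ$.

(iii) Take any solution. Suppose that, for some $0\le s<t\le N$, a deterministic path $\bar p_{k+1}=A_k\bar e_k+B_1\bar\delta_k$, $\bar e_{k+1}=E_{k+1}\bar p_{k+1}$ satisfies
\begin{equation}\label{path}
\sum_{k=s+1}^t\Xi_k^{-1}[H_2\bar p_k]>\Sigma_s^{-1}[\bar e_s],\qquad \sum_{k=s}^{t-1}\Lambda_k[\bar\delta_k]<D_t[\bar e_t].
\end{equation}
Then a nonlinear strategy has strictly smaller cost than \eqref{ctl}.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Conditions \eqref{c1} and \eqref{c2} are linear matrix inequalities in $(\theta,C_k,\bar C_k)$. Our main result verifies them in advance, without solving any Riccati equation. Let $O=H_2'Q_{v2}^{-1}H_2$. The \emph{contraction condition with constant $\kappa$} is
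\begin{equation}\label{con}
\kappa A'QA\le\gamma O\le Q\qquad\text{for some }\gamma>0.
\end{equation}

\begin{theorem}\label{t2}
Let \eqref{con} hold with $\kappa=4$, and let $\Theta\le Q$. Then, for all $N$, $B_1$, $B_2$, $R_1$, $R_2$, $H_1$, $Q_{v1}$, $Q_\omega$, $\mu$ and $\Pi_0$, equations \eqref{f1}--\eqref{b2} are solvable, and every solution gives a controller \eqref{ctl} that is optimal among all strategies.

Moreover, start from arbitrary gains $\Gamma_k$ and alternate the forward pass \eqref{f1}--\eqref{f4} with the backward pass \eqref{b1}--\eqref{b2}. The costs of the controllers obtained after the forward passes are nonincreasing and converge to the optimal cost.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

We turn to the average cost
\[
j=\limsup_{N\to\infty}\frac1N\sum_{k<N}\E\big(Q[x_k]+R[u_k]\big).
\]

\begin{assumption}\label{a1}
$Q>0$, $Q_\omega>0$, $(A,B)$ is stabilizable, $(A,H)$ is detectable, and $\Pi_0$ is the steady-state prediction covariance $\Pi$ of C1.
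\end{assumption}

Let $P$ be the stabilizing solution of the centralized algebraic Riccati equation. A \emph{stationary solution} is a constant solution of \eqref{f1}--\eqref{b2}, without the boundary conditions, such that $Z,D\ge0$ and $E(A-B_1\Gamma)$ is stable. Since $A-BK$ is also stable, its controller \eqref{ctl} keeps the state bounded in mean square. By \eqref{sq} and \eqref{tel}, its average cost is
\[
j^\circ=j^c+\tr D\Omega,\qquad j^c=\tr(PQ_\omega+K'\Upsilon K\Sigma^1).
\]

\begin{lemma}\label{l2}
Under Assumption~\ref{a1}, take a stationary solution.

(a) Suppose that \eqref{c1} and \eqref{c2} hold with constant $C,\bar C$, and that $W>0$ or $\Sigma^{1/2}C\Sigma^{1/2}<\theta I$. Then every strategy has $j\ge j^\circ$.

(b) If some path satisfies \eqref{path}, then some strategy with mean-square bounded state has $j<j^\circ$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

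We call the data \emph{commuting} if $A,B_i,H_i,Q,R_i,Q_\omega,Q_{vi}$ are normal matrices of the same size that commute with one another. Scalar, diagonal and circulant data are examples. Strategies remain free to mix the modes of such a plant.

\begin{theorem}\label{t3}
Let Assumption~\ref{a1} hold, and let $H_2$ have full column rank. Suppose that either

(a) \eqref{con} holds with $\kappa=4$, or

(b) the data are commuting and \eqref{con} holds with $\kappa=1$.

Then there is a stationary solution whose controller \eqref{ctl} minimizes $j$ over all strategies.
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

For scalar data with $H_2\ne0$, condition (b) is just $|A|\le1$. The last theorem shows that this is sharp. The sign of $A$ is immaterial, by the change of variables $x_k\mapsto(-1)^kx_k$. For scalar data with $A>0$ and nonzero $B_i,H_i$, put
\[
\lambda=P+\frac{R_1}{B_1^2},\qquad \alpha=\frac{AR_1}{\lambda B_1^2},\qquad q=Q-P+\alpha AP,\qquad \rho_*=\alpha+\frac{q}{\lambda\alpha}.
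\]

\begin{theorem}\label{t4}
(i) For every scalar $A$ with $|A|>1$, there are scalar data satisfying Assumption~\ref{a1}, with $B_i=H_i=1$, for which a nonlinear strategy has a smaller average cost than every affine strategy. Affine strategies may be time-varying and have unlimited memory. Hence no $\kappa<1$ suffices in Theorem~\ref{t3}(b). For the same data, $\Theta=P$ and all large $N$, no affine strategy solves Problem 1.

(ii) Consider scalar data satisfying Assumption~\ref{a1}, with $A>0$ and nonzero $B_i,H_i$. Some stationary solution minimizes $j$ among affine strategies. For any stationary solution, put $\chi=H_2^2\Sigma/\Xi$. Its controller minimizes $j$ over all strategies if
\begin{equation}\label{s1}
\chi D\le\lambda(1-\alpha/\rho_*).
\end{equation}
When $\chi\rho_*^2\ge1$, it does so if and only if
\begin{equation}\label{s2}
D\le q+\lambda\max\{\chi^{-1/2}-\alpha,0\}^2.
\end{equation}
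\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\section{Numerical Examples}
The values in this section are rounded and are not used in any proof.

The example in \cite{src} has $A=2.7$, $B_1=H_1=1.2$, $B_2=H_2=1.1$, and unit weights and noise variances. A stationary solution is
\[
P=3.482,\quad S=5.233,\quad \Sigma=0.330,\quad G=0.737,\quad \Gamma=1.881.
\]
The two sides of \eqref{s1} are $0.13$ and $2.81$. Thus this controller is optimal among all strategies, with $j^\circ-j^c=0.5735$. The equations of \cite{src} give $\Gamma=1.904$ and $j-j^c=0.5745$.

Next let $A=10$, $B_i=H_i=Q=Q_\omega=Q_{v2}=1$ and $R_2=Q_{v1}=10^{-6}$. For both $R_1=0.1$ and $R_1=0.2$, the best affine controller has $\chi\rho_*^2\approx25$, so \eqref{s2} is decisive. For $R_1=0.1$ its two sides are $9.7$ and $10.4$, and linear control is optimal. For $R_1=0.2$ they are $19.3$ and $16.8$, and nonlinear control is strictly better.

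Finally, let $Q=\Theta=H_2=Q_{v2}=I$ in any dimension. Theorem~\ref{t2} covers every $A$ with $\|A\|\le1/2$ and all remaining data. If the remaining system, weight and noise matrices are positive multiples of $I$, Theorem~\ref{t3} covers every normal $A$ with $\|A\|\le1$, including symmetric consensus matrices.

\section{Conclusion}
We have corrected the coupled Riccati equations for decentralized control with asymmetric information sharing. Under a contraction condition, their controller is optimal among all measurable strategies, however strongly C1 can act on the sensor of C2. For commuting data and the average cost, the best constant in this condition is $1$. We do not claim that the constant $4$ for general matrices is best, or that the constant $1$ suffices on finite horizons. We have also not shown that the two tests of Theorem~\ref{t1} are complementary in general.

\appendices
\section{Proof of Theorem \ref{t1}}
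\subsection{Part (i)}
Let $\mathcal X$ be the set of sequences of matrices $X_0,\dots,X_N\ge0$, partitioned like $(e,u)$, with the following property. The upper left block of $X_k$ equals the matrix $\Sigma_k$ obtained from \eqref{f1}--\eqref{f3}, where $Z_0=0$ and $Z_{k+1}=[A\ B_1]X_k[A\ B_1]'$. Identify $\ell_k$ with its matrix, and let $f(X)=\sum_k\tr\ell_kX_k$.

Under an affine strategy all variables are jointly Gaussian. The pair $(e_k,\tilde u_k)$ of Lemma~\ref{l1}(a) is then independent of $\F^2_k$, and conditioning on $\nu_{k+1}$ is the Kalman update \eqref{f1}--\eqref{f3}. Hence the covariances of these pairs form some $X\in\mathcal X$, and $J_N\ge J^c_N+f(X)$.

The set $\mathcal X$ is closed and nonempty. Since $\Upsilon_k>0$, we have $|u|^2\le c(\ell_k(e,u)+|e|^2)$ for some $c$. Induction on $k$ shows that the sublevel sets of $f$ are bounded. So $f$ has a minimizer $X$. Take its gains $G_k$ and solve \eqref{b1}--\eqref{b2}. By \eqref{bell} and \eqref{f3},
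\begin{equation}\label{fX}
f(X)=\sum_k\tr D_k\Omega_k+\sum_k\tr\big(\Lambda_k\,[\Gamma_k\ I]X_k[\Gamma_k\ I]'\big).
\end{equation}
The controller \eqref{ctl} with these gains is affine and costs $J_N^\circ$, so the first sum is at least $\min f$. Therefore the second sum vanishes, and $[\Gamma_k\ I]X_k=0$. This gives \eqref{f4} and $J_N^\circ=J^c_N+\min f$.

\subsection{Part (ii)}
\emph{Step 1: two deterministic inequalities.} Define
\[
U_k(d)=\sup_g\{C_k[g+d]-\theta\Sigma_k^{-1}[g]\},\qquad
\bar U_k(d)=\sup_g\{\bar C_k[g+d]-\theta(\Sigma_k^-)^{-1}[g]\}.
\]
A function of this type that vanishes at $0$ is a nonnegative quadratic form on a subspace, and is $+\infty$ elsewhere. By \eqref{c1}, $U_k(0)=0$. In the rest of this part, matrices and forms without an index carry the index $k+1$.

We first claim that, for $b=A_kd+B_1\delta$,
\begin{equation}\label{A}
\bar U(Fb)+\theta V^{-1}[H_2b]\le U_k(d)+\Lambda_k[\delta].
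\end{equation}
Let $\tilde z$ lie in the range of $Z$, which is also the range of $\tilde Z$. Put
\[
z=\tilde z+ZH_2'V^{-1}H_2(\tilde z+b),\qquad p=z+b,\qquad \nu=H_2p.
\]
Then $\nu=\Xi V^{-1}H_2(\tilde z+b)$, so $z-L\nu=\tilde z$, and $Ep=F(\tilde z+b)$ by \eqref{id1}. Factor the joint density of a $\N(0,Z)$ vector and its noisy observation in both orders. Since $\nu-H_2z=H_2b$, this gives
\[
Z^{-1}[z]+V^{-1}[H_2b]=\Xi^{-1}[\nu]+\tilde Z^{-1}[\tilde z].
\]
Choose $g$ with $A_kg=z$ and $\Sigma_k^{-1}[g]=Z^{-1}[z]$. Apply \eqref{c2} to $e=g+d$, and use $C_k[g+d]\le U_k(d)+\theta Z^{-1}[z]$. The result is
\[
\bar C[F\tilde z+Fb]-\theta\tilde Z^{-1}[\tilde z]+\theta V^{-1}[H_2b]\le U_k(d)+\Lambda_k[\delta].
\]
The supremum over $\tilde z$ gives \eqref{A}. In particular $\bar U(0)=0$.

Secondly, there is a matrix $Y$ such that
\begin{equation}\label{B}
U(c-Yc)+\theta W^{-1}[Yc]\le\bar U(c)\qquad\text{for all }c.
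\end{equation}
Define $U^-$ like $\bar U$, with $C$ in place of $\bar C$. Then $U^-\le\bar U$. Since $\Sigma=\Sigma^-+W$,
\[
U(d)=\sup_h\{U^-(d+h)-\theta W^{-1}[h]\},
\]
with $h$ in the range of $W$. Write $U^-=X[\,\cdot\,]$ on its domain and put $Y=WX/\theta$. Because $U(0)=0$, this domain contains the range of $W$, and the expression in braces is concave in $h$. If $\bar U(c)<\infty$ and $d=c-Yc$, that expression is stationary at $h=Yc$. Thus $U(c-Yc)=U^-(c)-\theta W^{-1}[Yc]$, which proves \eqref{B}.

\emph{Step 2: two entropy facts.} For a square-integrable $g$ and a $\sigma$-field $\mathcal G$, let
\[
\Hc(g|\mathcal G;\Sigma)=2\,\E\,\mathrm{KL}\big(\mathrm{law}(g|\mathcal G)\,\|\,\N(0,\Sigma)\big)\ge0.
\]
If $\xi\sim\N(0,V)$ is independent of $(\mathcal G,g,h)$, then
\begin{equation}\label{E1}
\Hc\big((g,h+\xi)|\mathcal G;\mathrm{diag}(\Sigma,V)\big)\le\Hc(g|\mathcal G;\Sigma)+\E V^{-1}[h].
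\end{equation}
This follows from the chain rule, the convexity of relative entropy, and $2\,\mathrm{KL}(\N(h,V)\|\N(0,V))=V^{-1}[h]$. It is a discrete form of the classical bound on entropy by the energy of a drift; see \cite{Leh}. Also, with $\bar g=\E[g|\mathcal G]$, expanding the Gaussian density gives
\begin{equation}\label{E2}
\Hc(g|\mathcal G;\Sigma)=\Hc(g-\bar g|\mathcal G;\Sigma)+\E\,\Sigma^{-1}[\bar g].
\end{equation}
Both facts hold for singular covariances, by restriction to their ranges.

\emph{Step 3: the storage function.} Fix a strategy and use the variables of Lemma~\ref{l1}(a). We construct decompositions $e_k=g_k+d_k$ into square-integrable $\F^1_k$-measurable vectors such that
\[
\Psi_k=\theta\Hc(g_k|\F^2_k;\Sigma_k)+\E U_k(d_k)\ge0
\]
is finite and satisfies
\begin{equation}\label{diss}
\Psi_{k+1}+\E D_{k+1}[\Delta_{k+1}]\le\Psi_k+\E\Lambda_k[\delta_k].
\end{equation}
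Initially $e_0=w_0$, $\Delta_0=0$ and $\Sigma_0=W_0$. We take $g_0=w_0$ and $d_0=0$, so that $\Psi_0=0$.

Given $g_k$ and $d_k$, put $b=A_kd_k+B_1\delta_k$ and $g^-=F(A_kg_k-L\nu_{k+1})$. By \eqref{err} and \eqref{id1},
\[
\nu_{k+1}=H_2A_kg_k+(H_2b+v_{k+1}),\qquad e_{k+1}+\Delta_{k+1}=g^-+Fb+w_{k+1}.
\]
The linear map that sends $(g_k,H_2b+v_{k+1})$ to $(g^-,\nu_{k+1})$ carries $\N(0,\Sigma_k)\otimes\N(0,V)$ to $\N(0,\Sigma^-)\otimes\N(0,\Xi)$. Apply \eqref{E1}, data processing and the chain rule, and discard the divergence of $\nu_{k+1}$. This gives
\[
\Hc(g^-|\F^2_{k+1};\Sigma^-)\le\Hc(g_k|\F^2_k;\Sigma_k)+\E V^{-1}[H_2b].
\]
Together with \eqref{A}, we obtain
\begin{equation}\label{m1}
\theta\Hc(g^-|\F^2_{k+1};\Sigma^-)+\E\bar U(Fb)\le\Psi_k+\E\Lambda_k[\delta_k].
\end{equation}

Let $\bar g$ and $\bar d$ be the conditional means of $g^-$ and $Fb$ given $\F^2_{k+1}$, and let $c=Fb-\bar d$. The noise $w_{k+1}$ is independent of $\F^1_k\vee\sigma(v_{k+1})$, which contains $\F^2_{k+1}$. Hence $\Delta_{k+1}=\bar g+\bar d$, and
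\[
D[\Delta_{k+1}]\le\bar C[\bar g+\bar d]\le\theta(\Sigma^-)^{-1}[\bar g]+\bar U(\bar d).
\]
By \eqref{m1}, $Fb$ lies almost surely in the subspace on which $\bar U$ is a quadratic form. So $\E\bar U(Fb)=\E\bar U(\bar d)+\E\bar U(c)$. With \eqref{E2}, inequality \eqref{m1} now yields
\begin{equation}\label{m2}
\theta\Hc(g^--\bar g|\F^2_{k+1};\Sigma^-)+\E\bar U(c)+\E D[\Delta_{k+1}]\le\Psi_k+\E\Lambda_k[\delta_k].
\end{equation}

Finally define
\[
g_{k+1}=g^--\bar g+Yc+w_{k+1},\qquad d_{k+1}=c-Yc.
\]
Their sum is $e_{k+1}$. By \eqref{E1} with $\xi=w_{k+1}$ and data processing,
\[
\Hc(g_{k+1}|\F^2_{k+1};\Sigma)\le\Hc(g^--\bar g|\F^2_{k+1};\Sigma^-)+\E W^{-1}[Yc].
\]
Combining this with \eqref{B} and \eqref{m2} proves \eqref{diss}. Summing \eqref{diss} over $k<N$ and using \eqref{lb}, we get $J_N\ge J_N^\circ$.

\subsection{Part (iii)}
The construction is a multistage form of the tail perturbation in \cite{LuLi}. For large $r$, define the events
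\[
\mathcal A=\{|e_s-r\bar e_s|\le1\},\qquad
\mathcal B=\{|\nu_k-rH_2\bar p_k|\le\sqrt r\ \text{ for }s<k\le t\}.
\]
In Lemma~\ref{l1}(b), take $\delta_k=r\bar\delta_k1_{\mathcal A}$ for $s\le k<t$ and $\Delta_t=r\bar e_t1_{\mathcal B}$. All other deviations are zero. Let $I_1>I_0$ denote the two sides of the first inequality in \eqref{path}. Since $e_s\sim\N(0,\Sigma_s)$, we have $\Pr(\mathcal A)=\exp(-r^2I_0/2+o(r^2))$.

Given $\mathcal A$, the vectors $\nu_k-rH_2\bar p_k$ and $e_t+\Delta_t-r\bar e_t$ have second moments bounded in $r$. Thus $\Pr(\mathcal B|\mathcal A)\to1$, and the contribution of $\mathcal A$ to the sum in \eqref{ex} is
\[
r^2\Pr(\mathcal A)\Big(\sum_{k=s}^{t-1}\Lambda_k[\bar\delta_k]-D_t[\bar e_t]+o(1)\Big).
\]
Off $\mathcal A$, the vectors $\nu_{s+1},\dots,\nu_t$ and $e_t+\Delta_t$ coincide with their unperturbed versions. These are independent centered Gaussians with covariances $\Xi_k$ and $\Sigma_t$. The contribution of the complement of $\mathcal A$ is therefore at most $\exp(-r^2I_1/2+o(r^2))$. By \eqref{path}, the total is negative for large $r$.\hfill$\square$

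\section{Proof of Theorem \ref{t2}}
Put $\theta=2\gamma/3$ and $M=\theta O$. Condition \eqref{con} gives
\begin{equation}\label{M1}
\tfrac32M\le Q,\qquad A'QA\le\tfrac38M,\qquad A'MA\le\tfrac14M.
\end{equation}
For any $Z_k\ge0$ we have $\Xi_k\ge Q_{v2}$. Hence \eqref{id2} gives
\begin{equation}\label{M2}
E_k'ME_k\le\theta H_2'\Xi_k^{-1}H_2\le M,\qquad \Sigma_k^{1/2}M\Sigma_k^{1/2}\le\theta I.
\end{equation}

We claim that, for $k\le N$,
\begin{equation}\label{M3}
Q\le P_k\le Q+\tfrac12M,\qquad 0\le D_k\le S_k-Q\le\tfrac23M.
\end{equation}
Only the last inequality of each chain needs proof. Both hold at $k=N$, since $\Theta\le Q$. If they hold at $k+1$, then $\Phi_{k+1}\le Q+\frac76M$, and
\[
P_k-Q\le A'P_{k+1}A\le(\tfrac38+\tfrac18)M,\qquad S_k-Q\le A'\Phi_{k+1}A\le(\tfrac38+\tfrac7{24})M=\tfrac23M.
\]

Take $C_k=\bar C_k=S_k-Q$. Then \eqref{c1} holds, with $\Sigma_k^{1/2}C_k\Sigma_k^{1/2}\le\frac23\theta I$. By \eqref{bell}, $C_k[e]+\Lambda_k[\delta]\ge\Phi_{k+1}[p]$. With all indices equal to $k+1\le N$,
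\[
\Phi-E'CE=P-E'(P-Q)E\ge Q-\tfrac12M\ge M\ge\theta H_2'\Xi^{-1}H_2.
\]
This proves \eqref{c2}. Parts (i) and (ii) of Theorem~\ref{t1} give the first assertion.

For the iteration, let $J^c_N+f(\Gamma)$ be the cost of \eqref{ctl} with gains $\Gamma$ and the filter gains produced by the forward pass. Let $\Gamma^+$ result from the next backward pass. As in \eqref{fX},
\[
f(\Gamma)=\sum_k\tr D_k\Omega_k+\eta(\Gamma),\qquad
\eta(\Gamma)=\sum_k\tr\Lambda_k(\Gamma_k^+-\Gamma_k)\Sigma_k(\Gamma_k^+-\Gamma_k)'.
\]
The first sum is the excess cost of $\Gamma^+$ with the old filter gains. The Kalman gains \eqref{f1} minimize the covariance of every $e_k$, so $f(\Gamma^+)\le f(\Gamma)-\eta(\Gamma)$. Hence $\eta\to0$ along the iteration.

The bounds \eqref{M3} hold in every backward pass, and $\Lambda_k\ge R_1$. So the iterates are bounded and have a limit point $\Gamma$. By continuity $\eta(\Gamma)=0$, that is, $(\Gamma_k^+-\Gamma_k)\Sigma_k=0$ for all $k$. Then $\Gamma^+$ has the same forward pass and the same cost as $\Gamma$. It therefore solves \eqref{f1}--\eqref{b2}, and its cost is optimal.\hfill$\square$

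\section{Proof of Lemma \ref{l2}}
(a) The proof of \eqref{diss} applies with constant matrices, provided that $\Psi_0<\infty$. We still have $e_0=w_0$. If $W>0$, take $g_0=w_0$ and $d_0=0$. If $\Sigma^{1/2}C\Sigma^{1/2}<\theta I$, then $U$ is finite everywhere. In that case take $g_0=w_0+\xi$ and $d_0=-\xi$, where $\xi\sim\N(0,\Sigma-W)$ is an independent auxiliary vector. It is adjoined to $\F^1_k$ for the analysis only.

Sum \eqref{tel} and \eqref{diss} over $k\le N$, and use \eqref{sq} with $\Theta=P$. Since $\E|e_{N+1}|^2\le\E|x_{N+1}|^2$, there is a constant $c$ with
\[
\sum_{k=0}^N\E(Q[x_k]+R[u_k])\ge(N+1)j^\circ-c\big(1+\E|x_{N+1}|^2\big).
\]
If $j<\infty$, then $\liminf_N\E|x_N|^2<\infty$, because $Q>0$. Hence $j\ge j^\circ$.

(b) Fix $r$ so large that the perturbation in Appendix A-C lowers the cost when $e_s\sim\N(0,\Sigma)$. Let $\psi(e)$ be its expected contribution to \eqref{ex}, given $e_s=e$. Then $\int\psi\,d\N(0,\Sigma)<0$. The function $\psi$ has at most linear growth. Since $V>0$, it is continuous off the sphere $|e-r\bar e_s|=1$, which is $\N(0,\Sigma)$-null.

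Repeat the perturbation with starting times $s=T,2T,\dots$. The deviations are bounded and the closed loop is stable, so the state is bounded in mean square. At each starting time, $e_s$ differs from its unperturbed Gaussian version by at most a constant that tends to zero as $T\to\infty$. The covariance of that version tends to $\Sigma$. Therefore $\E\psi(e_s)\to\int\psi\,d\N(0,\Sigma)$ as $T\to\infty$, uniformly over the starting times. For large fixed $T$, every repetition saves at least a fixed positive amount. Summing \eqref{tel} gives $j<j^\circ$.\hfill$\square$

\section{Proof of Theorem \ref{t3}}
Given $D,Z\ge0$, compute $E,\Sigma$ from \eqref{f1}--\eqref{f3}, put $\Phi=P+E'DE$, and compute $\Gamma,S$ from \eqref{b1}. Set $D^+=S-P$ and $Z^+=(A-B_1\Gamma)\Sigma(A-B_1\Gamma)'$. This map is continuous, and $D^+\ge0$ by \eqref{bell}. Since $O>0$, \eqref{id2} bounds $E$ and $\Sigma$ uniformly in $Z$. So $Z^+$ is bounded whenever $D$ is. By Brouwer's theorem, a fixed point exists as soon as some compact convex set of matrices $D$ is preserved for all $Z$.

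\emph{Case (a).} Use $\theta$ and $M$ from Appendix B. As the limit of the Riccati iteration from zero, $P$ satisfies $Q\le P\le Q+\frac12M$. The proof of \eqref{M3} shows that $\{0\le D\le\frac23M\}$ is preserved, and that $S-Q\le\frac23M$ at a fixed point. For $p=(A-B_1\Gamma)e$, relations \eqref{bell}, \eqref{M1} and \eqref{M2} give
\[
M[Ep]\le M[p]\le\tfrac23\Phi[p]\le\tfrac23(S-Q)[e]\le\tfrac49M[e].
\]
So $E(A-B_1\Gamma)$ is stable. As in Appendix B, $C=\bar C=S-Q$ satisfies the hypotheses of Lemma~\ref{l2}(a).

\emph{Case (b).} Put $\theta=\gamma$ and $M=\theta O$. The data and their transposes generate a commutative algebra of real matrices. It contains $P$ and $\Pi$, which are limits of Riccati iterations, and it is preserved by the map above. We take $D$ and $Z$ in this algebra. One unitary matrix diagonalizes the algebra, so all inequalities can be checked mode by mode, with complex $e,u$. We use the same letters for the eigenvalues of one mode.

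In each mode $|A|^2Q\le M\le Q\le P$. Moreover $E$ equals $\beta=Q_{v2}/\Xi$, and $0<\beta\le\beta_0=Q_{v2}/V<1$. Taking $e=1$ and $u=0$ in \eqref{bell} gives
\[
D^+\le Q-(1-|A|^2)P+|A|^2\beta^2D\le M+\beta^2D.
\]
Hence $\{0\le D\le M/(1-\beta_0^2)\}$ is preserved, and a fixed point satisfies $D\le M/(1-\beta^2)$. It is a stationary solution, because $\beta<1$ and $|A-B_1\Gamma|=|A|R_1/\Lambda\le1$.

Define
\[
\tau=\min\Big\{P-Q,\ \frac{M\beta}{1-\beta^2}\Big\},\qquad C=\bar C=D+\tau.
\]
These are the modes of a real symmetric matrix, since $\min\{X,Y\}=\frac12(X+Y-|X-Y|)$. We have $D\le C\le M/(1-\beta)$. By \eqref{id2} and $\Sigma^1>0$, we also have $M\Sigma<\theta(1-\beta)$. Hence $\Sigma C<\theta$.

It remains to check \eqref{c2}. By \eqref{bell} and $\theta|H_2|^2/\Xi=M\beta$, it is equivalent to
\begin{equation}\label{mode}
\ell(e,u)+\tau|e|^2\ge(\beta^2\tau+M\beta)|p|^2,\qquad p=Ae+B_1u.
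\end{equation}
Write $\tau=t(P-Q)$ with $t\in[0,1]$, choosing $t=1$ if $\tau=P-Q$. Since $\ell\ge0$, \eqref{ell} gives
\[
\ell(e,u)+\tau|e|^2\ge t\,\ell(e,u)+\tau|e|^2\ge tP|p|^2=(tQ+\tau)|p|^2.
\]
If $\tau=P-Q$, then $tQ=Q\ge M\beta$. Otherwise $(1-\beta^2)\tau=M\beta$. In both cases \eqref{mode} follows, and Lemma~\ref{l2}(a) applies.\hfill$\square$

\section{Proof of Theorem \ref{t4}}
For scalar data, $\ell=qe^2+\lambda(p-\alpha e)^2$ with $p=Ae+B_1u$. Here $q>0$, because the second entry of $K$ in \eqref{ell} is nonzero. Also $W>0$, because $H_1\ne0$. Write $\beta=E$ and $\rho=A-B_1\Gamma$. By \eqref{bell}, the stationary backward equations are
\begin{equation}\label{sb}
\lambda(\alpha-\rho)=\beta^2\rho D,\qquad D=q+\lambda(\rho-\alpha)^2+\beta^2\rho^2D.
\end{equation}
In particular $\rho>0$ and $D>q$. Again by \eqref{bell}, the second inequality in \eqref{path} says that the sum of $\ell$ along the path is less than $D\bar e_s^2$.

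\subsection{The best affine strategy}
For $\zeta\ge0$, let $\sigma(\zeta)>0$ be the square root of the value of $\Sigma$ when $Z=\zeta^2$. By \eqref{id1},
\[
\sigma(\zeta)^2=W+\frac{F^2V\zeta^2}{H_2^2\zeta^2+V}.
\]
The function $\sigma$ is increasing and bounded, and $d\sigma/d\zeta=\beta^2\zeta/\sigma$. Put
\[
c(\zeta)=q\sigma(\zeta)^2+\lambda(\zeta-\alpha\sigma(\zeta))^2,\qquad h(\zeta)=\lambda\zeta^2-2\lambda\alpha\int_0^\zeta\sigma.
\]

For an affine strategy let $\zeta_k=(\E p_k^2)^{1/2}$. As in Appendix A-A, $\E e_k^2=\sigma(\zeta_k)^2$. The Cauchy--Schwarz inequality and the monotonicity of $\sigma$ give
\[
\E\ell(e_k,\tilde u_k)\ge q\sigma(\zeta_k)^2+\lambda(\zeta_{k+1}-\alpha\sigma(\zeta_k))^2\ge c(\zeta_k)+h(\zeta_{k+1})-h(\zeta_k).
\]
The function $h$ is bounded below and $\zeta_0=0$. So for $\Theta=P$,
\begin{equation}\label{aff}
J_N\ge(N+1)(j^c+\min c)-O(1),
\end{equation}
uniformly over affine strategies. As in Appendix C, every affine strategy has $j\ge j^c+\min c$.

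The function $c$ is coercive and has negative derivative at $0$, so it has a minimizer $\zeta>0$. Put $Z=\zeta^2$, $\Sigma=\sigma(\zeta)^2$ and $\rho=\zeta/\sigma(\zeta)$. The forward equations hold, and $\Sigma=\beta^2\rho^2\Sigma+\Omega$ with $\Omega>0$ shows that $\beta\rho<1$. Define $D$ by the second equation in \eqref{sb}. The vanishing of $dc/d\zeta$ reads
\[
q\beta^2\rho+\lambda(\rho-\alpha)(1-\alpha\rho\beta^2)=0,
\]
which is equivalent to the first. We obtain a stationary solution with $D\Omega=c(\zeta)$. It is therefore optimal among affine strategies.

\subsection{Part (ii)}
For $\alpha<z\le\rho_*$, put $\vartheta=\lambda(1-\alpha/z)$ and $X=q-\lambda\alpha(z-\alpha)\in[0,q]$. Then
\[
\ell-\vartheta p^2-Xe^2=(\lambda-\vartheta)(p-ze)^2\ge0.
\]
By \eqref{bell}, the choice $\theta=\vartheta\Xi/H_2^2$, $\bar C=D$, $C=D-X$ satisfies \eqref{c2}. It satisfies \eqref{c1} if $\chi(D-X)\le\vartheta$. For $z=\rho_*$, this inequality is \eqref{s1}.

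Now let $\chi\rho_*^2\ge1$. If \eqref{s2} holds, then $\chi^{-1/2}>\alpha$, since $D>q$. We may thus take $z=\chi^{-1/2}$, and $\chi(D-X)\le\vartheta$ becomes \eqref{s2}. In both cases Lemma~\ref{l2}(a) gives optimality.

If \eqref{s2} fails, take the one-step path with $\bar e_0=1$ and $\bar p_1$ slightly larger than $\max\{\alpha,\chi^{-1/2}\}$. It satisfies \eqref{path}, and Lemma~\ref{l2}(b) applies.

\subsection{Part (i)}
Let $A=a>1$. For a large integer $n$, put $\varepsilon=\sqrt a\,(a^2-1)^2a^{-2n-4}$ and
\[
B_i=H_i=R_1=Q_{v2}=1,\qquad Q_\omega=\varepsilon,\qquad Q=\sqrt a\,\varepsilon,\qquad R_2=Q_{v1}=\varepsilon^2.
\]
As $n\to\infty$, we have $P=Q+O(\varepsilon^2)$, $\Pi=\varepsilon+O(\varepsilon^2)$ and $\Sigma^1=O(\varepsilon^2)$. Hence $\lambda=1+O(\varepsilon)$, $\alpha=a+O(\varepsilon)$ and $q\sim a^{5/2}\varepsilon$. By \eqref{id2}, uniformly in $Z=\zeta^2$,
\[
\sigma^2=\frac{Z+\varepsilon}{1+Z+\varepsilon}+O(\varepsilon^2).
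\]

We first locate the minimizer of $c$. For bounded $z=Z/\varepsilon$,
\begin{equation}\label{as}
c/\varepsilon=(a\sqrt{z+1}-\sqrt z)^2+o(1)=a^2-1+(\sqrt{z+1}-a\sqrt z)^2+o(1).
\end{equation}
So $\min c\le(a^2-1+o(1))\varepsilon$. At a minimizer, therefore, $\zeta-a\sigma\to0$. Thus $Z$ is bounded, and its only possible limit points are $0$ and $a^2-1$. The second would give $c\ge q\sigma^2\sim\sqrt a\,(a^2-1)\varepsilon$, which is too large. So $Z\to0$.

It follows that $\sigma^2\sim Z+\varepsilon$ and $\alpha\sigma-\zeta\ge(a-1-o(1))\sigma$, whence $Z=O(\varepsilon)$. Now \eqref{as} forces $z\to1/(a^2-1)$. Using \eqref{sb}, we conclude that
\[
\rho\to1/a,\qquad \Sigma\sim\frac{a^2\varepsilon}{a^2-1},\qquad \beta=\Xi^{-1}=1-O(\varepsilon),\qquad D\to a^2-1.
\]

Take the $n$-step path with $\bar e_0=1$ and $\bar p_{k+1}=\alpha\bar e_k$. Then $\bar e_k=(\alpha\beta)^k$, and $\ell=q\bar e_k^2$ at step $k$. Since $n\varepsilon\to0$,
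\[
\varepsilon\sum_{k<n}\bar e_k^2\to\sqrt a\,(a^2-1)a^{-4}.
\]
Consequently
\[
\Sigma\sum_{k=1}^n\Xi^{-1}\bar p_k^2\to\sqrt a>1,\qquad
q\sum_{k<n}\bar e_k^2\to\frac{a^2-1}{a}<\lim D.
\]
Both inequalities in \eqref{path} hold for large $n$. By Lemma~\ref{l2}(b), some strategy with mean-square bounded state has $j<j^c+\min c$. It beats every affine strategy in average cost. By \eqref{aff}, it also does so in Problem 1 for $\Theta=P$ and all large $N$. Finally, these data satisfy \eqref{con} with $\kappa=a^{-2}$, which can be any number in $(0,1)$.\hfill$\square$

\end{document}
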